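# Selective inference for the problem of regions to every order of accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selective testing is considered for a null hypothesis given as a region with smooth boundary in the multivariate normal model. The multiscale bootstrap $p$-value of Terada and Shimodaira is second-order accurate when the selective region has a smooth boundary, nearly parallel to that of the hypothesis, and the selection probability stays away from zero. We construct $p$-values accurate to any prescribed order, uniformly over all measurable selective regions. They are computed by resampling and linear programming. They are approximately unbiased on both sides of the boundary, and they have the asymptotic power of the standard conditional test. The selection probability may tend to zero, provided that it is of larger order than $n^{-1/4}\log n/\log\log n$. This condition, including its logarithmic factor, is necessary for every curved hypothesis region, even if only second-order accuracy is required.

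## 1 Introduction

A hypothesis is often suggested by the data that are later used to test it. Selective inference accounts for this by controlling the error rate conditionally on the selection event (Fithian, Sun and Taylor, 2014; Lee et al., 2016); see Neufeld, Perry and Witten (2026) for a review. For a linear hypothesis about a normal mean, further conditioning removes the nuisance parameter and gives an exact test after any selection. Methods for black-box selection rest on the same reduction (Liu, Markovic-Voronov and Taylor, 2022).

This reduction is unavailable in the *problem of regions* (Efron and Tibshirani, 1998), where the hypothesis has a curved boundary. Without selection, third- and fourth-order accurate $p$-values were obtained by Shimodaira (2004, 2014). With selection, Terada and Shimodaira (2017, Theorems 4.2 and 4.3) obtained a $p$-value with bias $O(n^{-1})$. They assume that the selective region has a smooth boundary, that the two boundaries are *nearly parallel*, and that the selection probability does not vanish. Terada and Shimodaira (2023) apply the method to feature selection, with a flat hypothesis and a nearly flat selection boundary. We know of no result for general curved hypotheses that removes these assumptions or goes beyond second order under selection.

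In this paper, we attain bias $O(n^{-k/2})$ for any $k$, with no condition on the shape of the selective region. Accuracy alone means little, because a uniform random number is an exact $p$-value. We therefore also require the asymptotic power of the conditional test, which is the optimal unbiased test when the boundary is flat. For a curved hypothesis, both requirements can be met for all selective regions of probability at least $\pi_n$ if and only if $\pi_n/\delta_n\to\infty$, where

$$\delta_n=n^{-1/4}d_n,\qquad d_n=\frac{\log n}{\log\log n}.$$

Several tools are borrowed. Approximately similar tests were computed by linear programming in Moreira and Moreira (2013); see also Elliott, Müller and Watson (2015). Treating the observation and its replicates symmetrically is the principle of Monte Carlo tests (Besag and Clifford, 1989). Gibbs, Cherian and Candès (2023) use that symmetry inside an optimization problem to handle a whole class of reweightings, as we do. We also use an inequality of Loomis (1946), and we remove randomization in the manner of Dvoretzky, Wald and Wolfowitz (1951). The main new steps are Lemma 4.1, which controls the dual of the linear program without reference to the selective region, and the matching lower bound.

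Section 2 describes the setting and the method. Section 3 shows that the two multiscale bootstrap probabilities cannot handle boundaries that are not parallel. Section 4 proves the main theorem, and Section 5 shows that its condition on the selection probability is sharp. Longer proofs are in the Supplementary Material.

## 2 Computing $p$-values via resampling and linear programming

### 2.1 Problem setting

Let $Y\sim N_{m+1}(\mu,I_{m+1})$ with $m\ge1$ fixed, and write its density as $f(y-\mu)$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. The hypothesis $\mu\in H$ is tested when $Y\in S$. The selective region $S$ is any Borel set of positive volume, and both regions may depend on the sample size $n$. The symbols $P_\mu$ and $E_\mu$ cover $Y$ and any resampling. A $p$-value is *$k$-th order accurate* if

$$P_\mu(p<\alpha\mid S)=\alpha+O(n^{-k/2}),\qquad \mu\in\partial H,\quad 0<\alpha<1.$$

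Put $\epsilon=n^{-1/2}$ and $L=\lceil\log n\rceil$. We assume the usual scaling of the problem of regions, uniformly along the boundary.

**Assumption (H).** The set $H$ is closed and $\partial H\neq\emptyset$. At every $x\in\partial H$ there are orthonormal coordinates $(u,v)\in\mathbb R^m\times\mathbb R$ with origin $x$ in which $H$ agrees with $\{v\le-h_x(u)\}$ on $\{\|u\|<10L,\ |v|<10L\}$. Here $h_x$ is smooth, $h_x(0)=0$ and $\nabla h_x(0)=0$. Its derivatives of each order $j\ge2$ are bounded by $A_j\epsilon^{j-1}$, where $A_j$ does not depend on $x$ or $n$.

For example, (H) holds for $H=\sqrt n\,H_0$ when $H_0$ is a fixed region with compact smooth boundary. Throughout, $n$ is sufficiently large. The constants $C$, and how large $n$ must be, depend only on $m$, the $A_j$ and the parameters declared fixed. They never depend on $S$.

Let $\nu(x)$ be the outward unit normal. For $x,x'\in\partial H$ with $\|x-x'\|\le9L$, (H) gives

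$$|\nu(x)\cdot(x'-x)|\le C\epsilon\|x'-x\|^2,\qquad \|\nu(x')-\nu(x)\|\le C\epsilon\|x'-x\|.\tag{2.1}$$

If $x+t\nu(x)=x'+t'\nu(x')$ with $|t|,|t'|\le4L$, then (2.1) gives $\|x-x'\|^2\le C\epsilon L\|x-x'\|^2$, so $x=x'$. Hence each point within distance $4L$ of $\partial H$ is uniquely $y=x+t\nu(x)$ with $|t|\le 4L$. Here $x$ is the projection of $y$, and $t=t(y)$ is its signed distance. With $dx$ denoting area on $\partial H$,

$$dy=J(x,t)\,dt\,dx,\qquad J(x,t)=\det\{I_m+t\nabla^2h_x(0)\}=1+O(\epsilon L).\tag{2.2}$$

### 2.2 Conditioning on the projection

Let $\mathcal U$ be the set of points within distance $L$ of $\partial H$, and put $S_x=\{t\in\mathbb R: x+t\nu(x)\in S\}$. The *conditional $p$-value* at $y=x+t\nu(x)\in\mathcal U$ is

$$p_{\rm C}(y)=\frac{\int_{S_x\cap[t,\infty)}\phi(s)\,ds}{\int_{S_x}\phi(s)\,ds},\tag{2.3}$$

with $0/0=1$. Outside $\mathcal U$ we set $p_{\rm C}=1_H$.

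When $H$ is a half-space, the ratio (2.3) gives the uniformly most powerful unbiased selective test (Fithian, Sun and Taylor, 2014). It is our benchmark for power. For curved $H$ it generally has bias of order $n^{-1/2}$, even without selection.

Terada and Shimodaira (2017) work with the bootstrap probabilities $\alpha_{\sigma^2}(A|y)=P(Y^*\in A)$, where $Y^*\sim N_{m+1}(y,\sigma^2I_{m+1})$. They extrapolate $\psi_{\sigma^2}=\sigma\bar\Phi^{-1}(\alpha_{\sigma^2})$ in $\sigma^2$ and define

$$p_{\rm SI}=\frac{\bar\Phi(\psi_{-1}(H|y))}{\bar\Phi(\psi_{-1}(H|y)+\psi_0(S|y))}.$$

For nearly parallel boundaries, this is $p_{\rm C}$ with a curvature correction of order $n^{-1/2}$.

### 2.3 The proposed method

Choose integers $K\ge1$, $N\ge2$ and $B\ge1$. Put $\tau=n^{-K-1}$ and $\alpha_j=j/N$. Let $\xi(\mu)=1$ for $\mu\in H$ and $\xi(\mu)=-1$ otherwise.

The unit cubes $z+[0,1)^{m+1}$, $z\in\mathbb Z^{m+1}$, cut $\partial H$ into *bases* $\Sigma$ of area at most $C$. They cut $\mathcal U$ into *columns*

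$$\mathcal C=\{x+t\nu(x):x\in\Sigma,\ |t|\le L\}$$

of volume $|\mathcal C|\le CL$. Columns of volume zero are ignored.

For each column, fix a finite subset $\mathcal M$ of its $L$-neighborhood, such that every $\mu$ in that neighborhood is within $\tau$ of some $\mu'\in\mathcal M$ with $\xi(\mu')=\xi(\mu)$. Taking at most two points from each cube of a grid gives $\#\mathcal M\le C(L/\tau)^{m+1}$. Every point of $\mathcal M$ is within $3L$ of every point of $\Sigma$.

The distribution of a $p$-value given the data is described by a vector in

$$\mathcal D=\{\beta:0=\beta_0\le\beta_1\le\dots\le\beta_N=1\},$$

where $\beta_j$ is the probability of rejecting at level $\alpha_j$. Its departure from $p_{\rm C}$ is measured by the loss

$$\ell(y,\beta)=e^{-t(y)^2/4}\Big(\sum_{j=1}^N(\beta_j-\beta_{j-1})\,|\alpha_j-p_{\rm C}(y)|-\frac4N\Big)_+ ,$$

which is convex and piecewise linear in $\beta$.

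**Algorithm 1** (computing $p_{\rm LP}$ at $y\in S$).

1. If $y\notin\mathcal U$, return $1_H(y)$. Otherwise let $\mathcal C$ be the column containing $y$.
2. Put $Y_1=y$, and draw $Y_2,\dots,Y_B$ independently and uniformly from $\mathcal C$. Let $I=\{i:Y_i\in S\}$.
3. Minimize $\frac{|\mathcal C|}{B}\sum_{i\in I}\ell(Y_i,\beta^i)$ over $\beta^i\in\mathcal D$, $i\in I$, subject to
$$\xi(\mu)\,\frac{|\mathcal C|}{B}\sum_{i\in I}(\beta^i_j-\alpha_j)f(Y_i-\mu)\le\tau,\qquad \mu\in\mathcal M,\quad 0<j<N.\tag{2.4}$$
Among the minimizers, take the one of least Euclidean norm.
4. Draw $p_{\rm LP}$ from the distribution function that linearly interpolates the points $(\alpha_j,\beta^1_j)$.

The linear program in Step 3 is always feasible, since $\beta^i_j=\alpha_j$ satisfies (2.4). The chosen solution is unique, so it is equivariant under permutations of the $Y_i$. It is a semialgebraic, hence Borel, function of the coefficients.

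### 2.4 Preview of the large sample theory

The following explanation is informal. Accuracy comes from (2.4) and symmetry. The difficulty is to show that (2.4) can be satisfied with small loss.

By duality, any obstruction is a sum $F$ of normal densities, with positive weights for centers in $H$ and negative weights for centers outside. If $\partial H$ is flat, $e^{t^2/2}F$ is nonincreasing along every normal line, and this makes $p_{\rm C}$ unbiased. Curvature adds to the normal derivative a term of size $\epsilon$ times a second tangential derivative. That term matters only where $F$ varies on the scale $\sqrt\epsilon$, which happens near its zeros.

To accuracy $n^{-K}$, the function $F$ is locally a polynomial of degree $O(d_n)$. The troublesome lines therefore occupy an area of order $d_n\sqrt\epsilon=\delta_n$, whatever $S$ is. Giving up these lines is harmless when the selection probability is much larger than $\delta_n$.

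## 3 An example with two half-spaces

Algorithm 1 uses more information than $p_{\rm SI}$. We show that some extra information is necessary.

Let $H=\{v\le0\}$ and $S_a=\{w>0\}$, where $w=av+\sqrt{1-a^2}\,u_1$ and $0<a<1$. Then $\alpha_{\sigma^2}(H|y)=\bar\Phi(v/\sigma)$ and $\alpha_{\sigma^2}(S_a|y)=\Phi(w/\sigma)$. A test computed from these two curves is a function of $(v,w)$ that does not depend on $a$. For instance, $p_{\rm SI}=\bar\Phi(v)/\bar\Phi(v-w)$, whereas the exact conditional $p$-value is $\bar\Phi(v)/\bar\Phi(v-w/a)$.

**Proposition 3.1.** *Let $\varphi_n(v,w)\in[0,1]$ satisfy $E_\mu(\varphi_n\mid S_a)\to\alpha$ for all $\mu\in\partial H$ and all $a$ in a nonempty open interval. Then $E_\mu(\varphi_n\mid S_a)\to\alpha$ for every $\mu\in\mathbb R^{m+1}$.*

*Proof.* Let $\varphi$ be any weak-$*$ subsequential limit in $L^\infty(\mathbb R^2)$, and put $g(v,w)=(\varphi(v,w)-\alpha)\phi(v)1\{w>0\}$. On $\partial H$, the variable $w-av$ is independent of $v$ and normal with arbitrary mean. Completeness gives $\int g(v,c+av)\,dv=0$ for almost every $c$. Multiplying by $e^{-sc}$, $s>0$, and integrating gives

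$$\iint g(v,w)e^{sav-sw}\,dv\,dw=0,$$

where the integral converges absolutely. The Laplace transform of $g$ thus vanishes on an open set, so $g=0$ almost everywhere. Every weak-$*$ limit therefore equals $\alpha$ on $\{w>0\}$, and the claim follows by compactness. ∎

## 4 Large sample theory for arbitrary selective regions

### 4.1 Sums of normal densities along normal lines

A *normal sum* is a finite sum $F(y)=\sum_lc_lf(y-\mu_l)$ with $\sum_l|c_l|\le1$. The points $\mu_l$ are its *centers*. Its *profile* at $x\in\partial H$ is $G_x(t)=e^{t^2/2}F(x+t\nu(x))$.

**Lemma 4.1.** *Assume (H) and fix an integer $q\ge3$. Let $F$ be a normal sum with $\xi(\mu_l)c_l\ge0$ for all $l$, whose centers are within $3L$ of every point of a base $\Sigma$. Let $1\le r\le L$ and $0<\eta\le1$. Then, for all $x\in\Sigma$ outside a Borel set of area at most $C\delta_n\sqrt{r/\eta}$,*

$$G_x(t)-G_x(s)\le\eta|G_x(s)|+\epsilon^{q-2},\qquad -r\le s\le t\le r.\tag{4.1}$$

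*Proof.* See Section A.2. ∎

The next lemma solves the population version of the linear program.

**Lemma 4.2.** *Assume (H) and fix $K$. For every $S$, every $N\ge2$ and every column $\mathcal C$, there is a Borel map $\beta:\mathcal C\cap S\to\mathcal D$ such that*

$$\xi(\mu)\int_{\mathcal C\cap S}(\beta_j(y)-\alpha_j)f(y-\mu)\,dy\le\frac\tau2,\qquad\mu\in\mathcal M,\quad0<j<N,\tag{4.2}$$

$$\int_{\mathcal C\cap S}\ell(y,\beta(y))\,dy\le CN^3\delta_n.\tag{4.3}$$

*Proof.* See Section A.3. ∎

### 4.2 Approximately unbiased $p$-values of every order

**Theorem 4.3.** *Assume (H), and fix $K\ge1$ and $\rho>0$. For all sufficiently large $n$, the following hold for every selective region $S$ and every $N\ge2$.*

*(i) For every $B\ge1$ and $0<\alpha<1$,*

$$P_\mu(p_{\rm LP}<\alpha\mid S)\le\alpha+\frac{Cn^{-K}}{P_\mu(S)}\quad\text{for }\mu\in H,$$

$$P_\mu(p_{\rm LP}<\alpha\mid S)\ge\alpha-\frac{Cn^{-K}}{P_\mu(S)}\quad\text{for }\mu\in H^c\cup\partial H.$$

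*(ii) If $B\ge n^{2K+3}$ and $\mu$ is within distance $\rho$ of $\partial H$, then*

$$E_\mu\big(|p_{\rm LP}-p_{\rm C}|\ \big|\ S\big)\le\frac5N+\frac{CN^3\delta_n}{P_\mu(S)}.$$

*(iii) There is a non-randomized $p$-value satisfying the bounds in (i) and (ii).*

*Proof.* Let $E_{\mathcal C}$ denote expectation when all of $Y_1,\dots,Y_B$ are independent and uniform on $\mathcal C$. For any bounded Borel function $T$, a change of measure and equivariance give

$$E_\mu\big[T(Y,\beta^1)1\{Y\in\mathcal C\cap S\}\big]=E_{\mathcal C}\Big[\frac{|\mathcal C|}B\sum_{i\in I}T(Y_i,\beta^i)f(Y_i-\mu)\Big].\tag{4.4}$$

(i) We bound $\xi(\mu)E_\mu[(1\{p_{\rm LP}<\alpha\}-\alpha)1_S(Y)]$ from above.

Consider a column within distance $L$ of $\mu$. Replace $\mu$ by a point of $\mathcal M$ within distance $\tau$ on the same side. Since $\|\nabla f\|\le1$, (2.4) and (4.4) show that the column contributes at most $(1+|\mathcal C|)\tau$ when $\alpha=\alpha_j$. Linear interpolation extends this to all $\alpha$. There are $O(L^{m+1})$ such columns, so together they contribute at most $CL^{m+2}\tau$.

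A point outside $\mathcal U$ on the same side as $\mu$ makes a nonpositive contribution. Every remaining point has $\|y-\mu\|\ge L$, and this event has probability smaller than any power of $1/n$. The total is at most $Cn^{-K}$. The lower bound extends from $H^c$ to $\partial H$ by continuity in $\mu$.

(ii) Let $\beta(\cdot)$ be the map of Lemma 4.2, and try $\beta^i=\beta(Y_i)$ in Step 3 with all $Y_i$ uniform. By (4.2) and Hoeffding's inequality, some constraint (2.4) fails with probability at most

$$N\,\#\mathcal M\,\exp\{-B\tau^2/(8|\mathcal C|^2)\}\le N\,\#\mathcal M\,\exp\{-n/(CL^2)\}.$$

The optimal value never exceeds $|\mathcal C|$. By (4.3), its expectation under $E_{\mathcal C}$ is therefore at most $CN^3\delta_n$.

Given $Y$ and $\beta^1$, the mean of $|p_{\rm LP}-p_{\rm C}|$ is at most $5/N+e^{t(Y)^2/4}\ell(Y,\beta^1)$. The two $p$-values agree outside $\mathcal U$. Thus (4.4) yields

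$$E_\mu\big[|p_{\rm LP}-p_{\rm C}|1_S\big]\le\frac5NP_\mu(S)+CN^3\delta_n\sum_{\mathcal C}\sup_{y\in\mathcal C}e^{t(y)^2/4}f(y-\mu).$$

Since $|t(y)|\le\|y-\mu\|+\rho$, the function under the supremum is at most $Ce^{-\|y-\mu\|^2/8}$. The lattice point $z$ indexing the column of $y$ satisfies $\|z-\mu\|\le2\|y-\mu\|+C$. Hence the sum is bounded by a constant.

(iii) Take $B\ge n^{2K+3}$. Partition $S$ into countably many Borel sets $D$ of diameter at most $\tau$, on each of which $p_{\rm C}$ is within $\tau$ of a constant $p_D\in[0,1]$. Null sets may be ignored. The uniform law on $D$ has no atoms, so there is a Borel function $p^\circ$ on $D$ that has the same law as $p_{\rm LP}$ when $Y$ is uniform on $D$.

For $0\le T\le1$, the expectations $E_\mu[T(p^\circ)1_D]$ and $E_\mu[T(p_{\rm LP})1_D]$ differ by at most $|D|$ times the oscillation of $f(\cdot-\mu)$ on $D$. These errors sum to at most

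$$\tau\int\sup_{\|z\|\le1}\|\nabla f(y+z)\|\,dy\le C\tau.$$

Apply this with $T(p)=1\{p<\alpha\}$ and with $T(p)=|p-p_D|$. ∎

**Corollary 4.4.** *Assume (H), fix $k\ge1$ and $\rho>0$, and let $\pi_n/\delta_n\to\infty$. Take $K=k$, $N=\lceil(\pi_n/\delta_n)^{1/4}\rceil$ and $B\ge n^{2k+3}$. Uniformly over $S$ and $\mu$ with $P_\mu(S)\ge\pi_n$ and $\operatorname{dist}(\mu,\partial H)\le\rho$, the $p$-value $p_{\rm LP}$ is $k$-th order accurate and*

$$E_\mu\big(|p_{\rm LP}-p_{\rm C}|\ \big|\ S\big)=O\big((\delta_n/\pi_n)^{1/4}\big).$$

*For each $\alpha$, the difference between the selective powers of $p_{\rm LP}$ and $p_{\rm C}$ tends to zero, uniformly over such pairs with $\mu\notin H$.*

*Proof.* The first two claims follow from Theorem 4.3. For $0<\eta<\alpha$, the powers differ by at most

$$\eta^{-1}E_\mu\big(|p_{\rm LP}-p_{\rm C}|\ \big|\ S\big)+P_\mu(|p_{\rm C}-\alpha|\le\eta\mid S).$$

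Write $\mu=x_0+b\nu(x_0)$ with $0<b\le\rho$. On $\{\|x-x_0\|\le2L,\ |t|\le L\}$, (2.1) and (2.2) show that the density of $(x,t)$ is $(1+o(1))f(x-\mu)e^{bt-t^2/2}$. The omitted probability, and the tails $|t|>L$ of this expression, are smaller than any power of $1/n$.

Under the law proportional to $\phi(t)$ on $S_x$, the ratio (2.3) is uniform. It is nonincreasing in $t$, so after tilting by $e^{bt}$ its density is nonincreasing, and hence at most $1/a$ at the point $a$. The last probability is thus at most $2\eta/(\alpha-\eta)+o(1)$. Let $n\to\infty$ and then $\eta\to0$. ∎

Taking $\pi_n$ constant covers the nearly parallel regions of Terada and Shimodaira (2017), with $O(n^{-1})$ replaced by $O(n^{-k/2})$. It also covers selective regions that cross $\partial H$ at any angle, have corners, or are disconnected.

## 5 Asymptotic theory for rare selection

We call $H$ *curved* if, in the coordinates of (H) at some boundary point taken as the origin,

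$$\gamma=\frac1{2\epsilon}\,\frac{\partial^2h_0}{\partial u_1^2}(0)$$

stays away from zero as $n\to\infty$. For $H=\sqrt n\,H_0$, it suffices that $\partial H_0$ has a nonzero principal curvature somewhere. Write $z_\alpha=\bar\Phi^{-1}(\alpha)$, and let $\mu_b=(0,b)$ be the point at signed distance $b$ above the origin.

**Theorem 5.1.** *Let $H$ satisfy (H) and be curved. Fix $k\ge2$, $0<\alpha<1$ and $b>0$, and let $\pi_n=O(\delta_n)$. There are finite unions of slabs $S_n$ with the following properties.*

*(i) For large $n$, $P_\mu(S_n)\ge\pi_n$ whenever $\|\mu\|\le2$ or $\mu=\mu_b$. Moreover, $P_{\mu_b}(p_{\rm C}<\alpha\mid S_n)\to\bar\Phi(z_\alpha-b)$.*

*(ii) Let $\varphi_n$ be tests, possibly randomized, with $E_\mu(\varphi_n\mid S_n)=\alpha+O(n^{-k/2})$ uniformly over $\mu\in\partial H$, $\|\mu\|\le2$. Then*

$$\limsup_{n}E_{\mu_b}(\varphi_n\mid S_n)<\bar\Phi(z_\alpha-b).$$

*(iii) If $\pi_n=o(\delta_n)$, these tests also satisfy*

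$$\limsup_n|E_{\mu_b}(\varphi_n\mid S_n)-\alpha|\le\Big(\sum_{j\ge k}\frac{b^{2j}}{j!}\Big)^{1/2}.$$

*Proof.* See Section B. ∎

Below the threshold, second-order accuracy can thus force the limiting power curve to have slope zero at the boundary. As $k$ grows, the power is forced down to $\alpha$.

**Corollary 5.2.** *Let $H$ satisfy (H) and be curved. Fix $k\ge2$ and $\rho>0$, and let $0<\pi_n\le1$. Consider all pairs $(S,\mu)$ with $P_\mu(S)\ge\pi_n$ and $\operatorname{dist}(\mu,\partial H)\le\rho$. The following are equivalent.*

*(a) There are $p$-values, one for each $n$ and $S$, that uniformly over these pairs are $k$-th order accurate and have, at each level and for $\mu\notin H$, power at least that of $p_{\rm C}$ minus $o(1)$.*

*(b) $\pi_n/\delta_n\to\infty$.*

*Proof.* Corollary 4.4 shows that (b) implies (a). If (b) fails, apply Theorem 5.1 with $b=\rho$ along a subsequence on which $\pi_n/\delta_n$ is bounded. ∎

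## 6 Concluding Remarks

For a smooth hypothesis, the shape of the selective region does not limit the attainable order of accuracy, as long as its probability is large compared with $\delta_n$. The accuracy of Algorithm 1 holds for any number of replicates. A large $B$ is needed only for power.

The method is more demanding than multiscale bootstrap. It needs coordinates, projections onto $\partial H$, and the one-dimensional integrals in (2.3). Its rejection regions need not have smooth boundaries. We have not optimized the bound on $B$ or the exponent $1/4$ in Corollary 4.4, and we make no claim about performance at moderate $n$. Hypothesis regions with corners, and non-normal models, are not covered.

## References

- Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. *Biometrika* **76**, 633–642.
- Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.* **22**, 1–21.
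- Efron, B. and Tibshirani, R. (1998). The problem of regions. *Ann. Statist.* **26**, 1687–1718.
- Elliott, G., Müller, U. K. and Watson, M. W. (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. *Econometrica* **83**, 771–811.
- Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.
- Gibbs, I., Cherian, J. J. and Candès, E. J. (2023). Conformal prediction with conditional guarantees. arXiv:2305.12616.
- Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. *Ann. Statist.* **44**, 907–927.
- Liu, S., Markovic-Voronov, J. and Taylor, J. (2022). Black-box selective inference via bootstrapping. arXiv:2203.14504.
- Loomis, L. H. (1946). A note on the Hilbert transform. *Bull. Amer. Math. Soc.* **52**, 1082–1086.
- Moreira, H. and Moreira, M. J. (2013). Contributions to the theory of optimal tests. Working paper, FGV/EPGE.
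- Neufeld, A., Perry, R. and Witten, D. (2026). Inference conditional on selection: a review. arXiv:2604.09779.
- Shimodaira, H. (2004). Approximately unbiased tests of regions using multistep-multiscale bootstrap resampling. *Ann. Statist.* **32**, 2616–2641.
- Shimodaira, H. (2014). Higher-order accuracy of multiscale-double bootstrap for testing regions. *J. Multivariate Anal.* **130**, 208–223.
- Terada, Y. and Shimodaira, H. (2017). Selective inference for the problem of regions via multiscale bootstrap. arXiv:1711.00949.
- Terada, Y. and Shimodaira, H. (2023). Selective inference after feature selection via multiscale bootstrap. *Ann. Inst. Statist. Math.* **75**. arXiv:1905.10573.

# Supplementary Material

## A Proofs for the large sample theory

### A.1 Preliminary

The first lemma is a form of the inequality of Loomis (1946). We include a standard complex-variable proof.

**Lemma A.1.** *For a real polynomial $P$ of degree at most $d$ and $M>0$, the set $\{s\in\mathbb R:|P'(s)|>M|P(s)|\}$ has length at most $2\pi d/M$.*

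*Proof.* We may assume $\deg P=d\ge1$. Let $z_1,\dots,z_d$ be the roots, each conjugated if necessary to lie in the closed lower half-plane. Put $A(z)=\mathrm i\sum_l(z-z_l)^{-1}$. Then $\operatorname{Re}A\ge0$ on the closed upper half-plane, and $\operatorname{Im}A=P'/P$ on $\mathbb R$, away from the roots.

The rational function $W=A/(A+M)$ is bounded on the closed upper half-plane and equals $\mathrm id/(Mz)+O(|z|^{-2})$ at infinity. Integration around large half-discs gives $\int_{\mathbb R}\operatorname{Re}W=\pi d/M$. Finally, $\operatorname{Re}W\ge0$ on $\mathbb R$, and $\operatorname{Re}W\ge1/2$ wherever $|A|\ge M$. ∎

In the next two lemmas $q\ge3$ is fixed, and $\lambda$ denotes a multi-index.

**Lemma A.2.** *Let $F$ be a normal sum and $M\ge1$. In each unit cube, outside a Borel set of volume at most $Cd_n/M$,*

$$|\partial^\lambda F|\le CM^{|\lambda|}(|F|+\epsilon^q),\qquad|\lambda|\le q^2.\tag{A.1}$$

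*At such points (A.1) holds in every orthonormal coordinate system.*

*Proof.* Let $g$ be the restriction of $\partial^\lambda F$, $|\lambda|<q^2$, to a unit segment in coordinate direction $i$. Fourier inversion and the Cauchy–Schwarz inequality give

$$|g^{(l)}|\le C\int|\omega^\lambda|\,|\omega_i|^le^{-\|\omega\|^2/2}\,d\omega\le C(2^ll!)^{1/2}.$$

Let $P$ be the Taylor polynomial of $g$ of degree $d=\lceil2qd_n\rceil$ at the midpoint. On the segment,

$$|g-P|+|g'-P'|\le C\,2^{-d}\{2^{d+1}(d+1)!\}^{1/2}/d!\le C/\sqrt{d!}\le C\epsilon^q,$$

because $\log d!\sim2q\log n$. By Lemma A.1, $|g'|\le M(|g|+C\epsilon^q)$ outside a set of length $2\pi d/M$.

Integrate over parallel segments, and take the union over the finitely many pairs $(\lambda,i)$. Induction on $|\lambda|$ gives (A.1). A rotation replaces each derivative by a bounded linear combination of derivatives of the same order. ∎

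For fixed $x\in\partial H$, put $a(\mu)=\nu(x)\cdot(\mu-x)$. The profile of a single density is

$$g_\mu(t)=e^{t^2/2}f(x+t\nu(x)-\mu)=f(x-\mu)e^{ta(\mu)}.\tag{A.2}$$

**Lemma A.3.** *Let $F$ be a normal sum whose centers lie on $\partial H$ within $6L$ of every point of a base $\Sigma$. Let $1\le r\le L$ and $0<\kappa\le1/r$. For $x\in\Sigma$ outside a Borel set of area at most $C\delta_n/\sqrt\kappa$,*

$$|G_x'(t)|\le\kappa|G_x(t)|+\epsilon^{q-1},\qquad|t|\le r.$$

*Proof.* Put $M=c\sqrt{\kappa/\epsilon}$, where the constant $c\in(0,1]$ is chosen below. If $M<1$, then $\delta_n/\sqrt\kappa>cd_n$, and we may discard all of $\Sigma$. So assume $M\ge1$.

Apply Lemma A.2 to a bounded number of unit cubes covering $\{x+t\nu(x):x\in\Sigma,\ 0\le t\le1\}$. By (2.2) and Fubini's theorem, for all $x$ outside a set of area $Cd_n/M=C\delta_n/(c\sqrt\kappa)$ there is $t_0\in[0,1]$ such that (A.1) holds at $y_0=x+t_0\nu(x)$.

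Fix such an $x$, write $G=G_x$, and use the coordinates of (H) at $x$. The centers are $\mu_l=(\theta_l,a_l)$ with $a_l=-h_x(\theta_l)$. By (A.2),

$$G(t)=\sum_lw_le^{(t-t_0)a_l},\qquad w_l=c_le^{t_0^2/2}f(y_0-\mu_l).$$

Every fixed moment $\sum_l|w_l|\,\|\theta_l\|^j$ is bounded.

At $y_0$, the derivative $\partial_u^\lambda f(y-\mu_l)$ equals $f(y_0-\mu_l)$ times the Hermite polynomial $\mathrm{He}_\lambda(\theta_l)$. Expressing monomials in Hermite polynomials and using (A.1), we obtain

$$\Big|\sum_lw_l\theta_l^\lambda\Big|\le CM^{|\lambda|}(|G(t_0)|+\epsilon^q),\qquad|\lambda|\le q^2.$$

Let $\tilde h$ be the Taylor polynomial of $h_x$ of degree $q$ at $0$, and let $1\le j\le q$. On $\|\theta\|\le6L$ both functions are at most $1$ in absolute value, so $|h_x^j-\tilde h^j|\le C\epsilon^q\|\theta\|^{q+1}$. The monomials $\theta^\lambda$ of $\tilde h^j$ have $2j\le|\lambda|\le q^2$ and coefficients $O(\epsilon^{|\lambda|-j})$. Also

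$$\epsilon^{|\lambda|-j}M^{|\lambda|}=(\epsilon M^2)^j(\epsilon M)^{|\lambda|-2j}\le(c^2\kappa)^j.$$

Therefore

$$\Big|\sum_lw_la_l^j\Big|\le C(c^2\kappa)^j|G(t_0)|+C\epsilon^q.$$

For $|t|\le r$ we have $|t-t_0|\le2r$ and $|(t-t_0)a_l|\le1$. Expanding the exponential gives

$$G'(t)=\sum_{j=1}^q\frac{(t-t_0)^{j-1}}{(j-1)!}\sum_lw_la_l^j+O(L^q\epsilon^{q+1}).$$

Since $\kappa r\le1$, it follows that $|G'(t)|\le C_1c^2\kappa|G(t_0)|+CL^q\epsilon^q$, with $C_1$ independent of $c$.

Choose $c$ so that $C_1c^2\le1/4$. Integration gives $|G(t)-G(t_0)|\le|G(t_0)|/2+CL^{q+1}\epsilon^q$, and hence $|G(t_0)|\le2|G(t)|+CL^{q+1}\epsilon^q$. Substitute this in the bound for $G'$. ∎

### A.2 Proof of Lemma 4.1

Write $\mu_l=x_l+b_l\nu(x_l)$ with $x_l\in\partial H$ the projection of $\mu_l$. Then $c_lb_l\le0$, and $x_l$ is within $6L$ of every point of $\Sigma$. Call $l$ *near* if $|b_l|\le1/r$, and put

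$$F^0=\sum_{l\text{ near}}c_lf(\cdot-x_l).$$

Fix $x\in\Sigma$, and let $G$ and $G^0$ be the profiles of $F$ and $F^0$. Then $G-G^0=\sum_lc_l\Delta_l$, where $\Delta_l=g_{\mu_l}-g_{x_l}$ for near $l$ and $\Delta_l=g_{\mu_l}$ otherwise. We claim that

$$|\Delta_l(t)|\le Cr|b_l|\,g_{\mu_l}(t),\qquad|t|\le r.\tag{A.3}$$

This is clear if $l$ is not near. If $l$ is near and $y=x+t\nu(x)$, then (2.1) gives $|\nu(x_l)\cdot(y-x_l)|\le r+1/2$. Hence

$$|\log(g_{x_l}/g_{\mu_l})|=|b_l^2/2-b_l\,\nu(x_l)\cdot(y-x_l)|\le2r|b_l|\le2,$$

which proves (A.3).

By (2.1), $a(x_l)=O(\epsilon L^2)$ and $a(\mu_l)-a(x_l)=b_l\{1+O(\epsilon L)\}$. Whether or not $l$ is near, (A.2) and (A.3) give

$$\Delta_l'=\{a(\mu_l)-a(x_l)\}g_{\mu_l}+a(x_l)\Delta_l=b_l\,g_{\mu_l}\{1+O(\epsilon L^3)\}.$$

Put $A=\sum_l|c_lb_l|g_{\mu_l}\ge0$. Since all $c_lb_l\le0$, on $[-r,r]$ we have

$$(G-G^0)'\le-A/2,\qquad|G-G^0|\le C_2rA,$$

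where we may take $C_2\ge2$.

Apply Lemma A.3 to $F^0$ with $\kappa=\eta/(2C_2r)$. For $x$ outside a set of area $C\delta_n\sqrt{r/\eta}$,

$$G'\le\kappa|G^0|+\epsilon^{q-1}-A/2\le\kappa|G|+\epsilon^{q-1}\quad\text{on }[-r,r].$$

Fix $s$ and put $D(t)=G(t)-G(s)$. Wherever $D>0$, we have $D'\le\kappa D+\kappa|G(s)|+\epsilon^{q-1}$. If $t\ge s$ and $D(t)>0$, apply Gronwall's inequality from the last zero of $D$ before $t$. As $2\kappa r\le1/2$, this gives

$$D(t)\le(e^{2\kappa r}-1)\big(|G(s)|+\epsilon^{q-1}/\kappa\big)\le4\kappa r|G(s)|+4r\epsilon^{q-1},$$

and (4.1) follows. ∎

### A.3 Proof of Lemma 4.2

If $N^3\delta_n>1$, take $\beta_j=\alpha_j$; this works because $\int_{\mathcal C}e^{-t^2/4}dy\le C$. We may therefore assume $N\le n^{1/12}$.

*Duality.* Let $\mathcal K$ be the convex set of Borel maps satisfying (4.3), with the constant obtained at the end of the proof. For probability weights $w_{j\mu}$ on the constraints (4.2), put

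$$F_j=\sum_{\mu\in\mathcal M}w_{j\mu}\,\xi(\mu)f(\cdot-\mu).$$

It suffices to find, for every choice of weights, some $\beta\in\mathcal K$ with

$$\sum_{j=1}^{N-1}\int_{\mathcal C\cap S}(\beta_j-\alpha_j)F_j\,dy<\frac\tau2.\tag{A.4}$$

Indeed, the left sides of (4.2) then map $\mathcal K$ onto a nonempty convex subset of a finite-dimensional space. If this set missed the orthant where all coordinates are at most $\tau/2$, a separating hyperplane would give probability weights for which (A.4) fails throughout $\mathcal K$.

*Construction.* Each $F_j$ satisfies the assumptions of Lemma 4.1. Use that lemma with $q=2K+8$ and $\eta=1/(2N^2)$. For $r=1,\dots,L$, let $\Sigma_r$ be the union over $j$ of the exceptional sets. Its area is at most $CN^2\sqrt r\,\delta_n$.

Let $r(x)$ be the largest $r$ with $x\notin\Sigma_r$, or $0$ if there is none. Put $T_x=S_x\cap[-r(x),r(x)]$. If $T_x$ has positive length, let $Q_x$ be the probability measure on $T_x$ with density proportional to $J(x,t)e^{-t^2/2}$. For $t\in T_x$ put

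$$p_1(t)=Q_x([t,\infty)),\qquad\chi_j(t)=1\{p_1(t)\le\alpha_j\}.$$

Then $\chi_j$ is nondecreasing in $t$ and has $Q_x$-mean $\alpha_j$. At $y=x+t\nu(x)$ with $t\in T_x$, define for $0<j<N$

$$\beta_j(y)=\Big(1-\frac1N\Big)\chi_j(t)+\frac1N\Big(\alpha_j-\frac{\operatorname{sign}F_j(y)}{2N}\Big).$$

At all other points put $\beta_j=\alpha_j$. The last parenthesis lies in $[0,1]$ and is nondecreasing in $j$, because $\alpha_{j+1}-\alpha_j=1/N$. Hence $\beta(y)\in\mathcal D$.

*Verification of (A.4).* Let $G$ be the profile of $F_j$ at $x$. The covariance identity and (4.1) give

$$\int(\chi_j-\alpha_j)G\,dQ_x=\iint_{s<t}\{\chi_j(t)-\chi_j(s)\}\{G(t)-G(s)\}\,dQ_x(s)\,dQ_x(t)\le\eta\int|G|\,dQ_x+\epsilon^{q-2}.$$

Since $\beta_j-\alpha_j=(1-1/N)(\chi_j-\alpha_j)-\eta\operatorname{sign}G$, we obtain

$$\int(\beta_j-\alpha_j)G\,dQ_x\le\epsilon^{q-2}.$$

The normalizing constant of $Q_x$ and the area of $\Sigma$ are bounded. By (2.2), the left side of (A.4) is at most $CN\epsilon^{q-2}\le Cn^{-K-2}<\tau/2$.

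*The loss.* Fix $x$, and write $r=r(x)$ and $W=\int_{S_x}\phi$. We always have $\ell\le e^{-t^2/4}$, so the part $|t|>r$ contributes at most $Ce^{-r^2/4}$ to $\int\ell\,dt$.

Suppose first that $W\ge Ne^{-r^2/2}$. Since $2\bar\Phi(r)\le e^{-r^2/2}$, restricting $S_x$ to $T_x$ changes the ratio (2.3) by at most $1/N$. Inserting $J$ changes it by $O(\epsilon L)\le1/N$. Thus $|p_1-p_{\rm C}|\le2/N$ on $T_x$. The increments of $\beta$ put mass at least $1-1/N$ on an index $j$ with $|\alpha_j-p_1|\le1/N$. The sum in the definition of $\ell$ is then at most $4/N$, so $\ell=0$ on $T_x$.

If instead $W<Ne^{-r^2/2}$, then

$$\int_{T_x}e^{-t^2/4}dt\le Ce^{r^2/4}W\le CNe^{-r^2/4}.$$

In both cases the line contributes at most $CNe^{-r(x)^2/4}$. For $r<L$, the set $\{x:r(x)=r\}$ is contained in $\Sigma_{r+1}$. The total loss is therefore at most

$$CN\Big(e^{-L^2/4}+N^2\delta_n\sum_{r\ge0}\sqrt{r+1}\,e^{-r^2/4}\Big)\le CN^3\delta_n.$$

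The constant does not depend on the weights, so $\beta\in\mathcal K$. ∎

## B Proofs for the theory of rare selection

### B.1 Preliminary

We use the classical device of removing exponentials by difference operators.

**Lemma B.1.** *Let $\Psi(\theta)=\sum_{i=1}^dP_i(\theta)e^{i\theta/d}$, where each $P_i$ is a real polynomial of degree at most $r$. The coefficient $c_i$ of $\theta^r$ in $P_i$ satisfies*

$$|c_i|\le\{4(r+1)d^2\}^{(r+1)d}\sup_{[0,1]}|\Psi|.$$

*Proof.* Let $T$ be the shift by $s=1/\{(r+1)d\}$, and put $z_i=e^{si/d}\in[1,e]$. Apply

$$(T-z_i)^r\prod_{l\ne i}(T-z_l)^{r+1}$$

to $\Psi$ and evaluate at $0$. All terms with $l\ne i$ vanish, and the result is

$$c_i\,r!\,(sz_i)^r\prod_{l\ne i}(z_i-z_l)^{r+1}.$$

Since $|z_i-z_l|\ge s/d$, its absolute value is at least $|c_i|(s/d)^{(r+1)d}$. The operator uses only values of $\Psi$ on $[0,1]$, and the absolute values of its coefficients sum to at most $4^{(r+1)d}$. ∎

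### B.2 Proof of Theorem 5.1

Put $\zeta=n^{-1/4}$ and

$$d=\Big\lfloor\frac{d_n}{32k}\Big\rfloor,\qquad\omega_n=\max\Big\{\frac1{\log n},\ \frac{64k\,\pi_n}{\phi(4)\,\delta_n}\Big\},$$

$$S_n=\Big\{(u,v):u_1\in\bigcup_{i=1}^d\big[i/d,\ i/d+\zeta\omega_n\big]\Big\}.$$

The sequence $\omega_n$ is bounded, and it tends to zero if $\pi_n=o(\delta_n)$. For large $n$ the intervals are disjoint and lie in $[0,2]$. Write $Y=(U,V)$.

*Part (i).* If the first coordinate of $\mu$ lies in $[-2,2]$, then $P_\mu(S_n)\ge d\zeta\omega_n\phi(4)\ge\pi_n$.

Under $P_{\mu_b}(\cdot\mid S_n)$, with probability tending to one, $\|Y\|\le L/2$ and $U_1$ is farther than $\epsilon L^3$ from the ends of its interval. On this event the projection $x$ of $Y$ has $\|x\|\le L$. By (2.1), $u_1$ varies by $O(\epsilon L^2)$ along the segment $\{x+t\nu(x):|t|\le L\}$, so the segment lies in $S_n$. Also $t(Y)=V+O(\epsilon L^2)$. Hence $p_{\rm C}=\bar\Phi(V)+o(1)$ on this event. Since $V\sim N(b,1)$ given $S_n$, (i) follows.

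*Moment conditions.* Let $\mathbb E$ denote expectation under $P_0(\cdot\mid S_n)$. Write $U_1=I/d+\zeta X$, where $I\in\{1,\dots,d\}$ and $0\le X\le\omega_n$. Then $V\sim N(0,1)$ is independent of $(I,X)$.

Let $h(\theta)=h_0(\theta,0,\dots,0)$, and apply the assumption on $\varphi_n$ at the boundary point $\mu=(\theta,0,\dots,0,-h(\theta))$, $0\le\theta\le1$. The ratio $P_\mu(S_n)/P_0(S_n)$ is bounded, so uniformly in $\theta$,

$$\mathbb E\big[(\varphi_n-\alpha)\,e^{I\theta/d}\,e^{\zeta\theta X-h(\theta)V}\big]=O(\zeta^{2k}).\tag{B.1}$$

Taking $\theta=0$ gives $\mathbb E(\varphi_n-\alpha)\to0$.

Fix $1\le j\le k-1$. By (H),

$$h(\theta)=\sum_{r=2}^{j+1}\gamma_r\zeta^{2r-2}\theta^r+O(\zeta^{2j+2}),$$

where the $\gamma_r$ are bounded and $\gamma_2=\gamma$. Holding the $\gamma_r$ fixed, expand the last exponential in (B.1) in powers of $\zeta$ through $\zeta^{2j}$. The remainder is $O(\zeta^{2j+1}e^{C|V|})$.

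In each term of the exponent, the degree in $\theta$ is at most the degree in $\zeta$. Equality holds only for $\zeta\theta X$ and $-\gamma\zeta^2\theta^2V$. The expansion is therefore a polynomial in $\theta$ of degree at most $2j$, and its coefficient of $\theta^{2j}$ is $\zeta^{2j}R_j$, where

$$R_j=\sum_{l=0}^j\frac{X^{2j-2l}(-\gamma V)^l}{(2j-2l)!\,l!}.$$

Split the expectation according to the value of $I$. Then (B.1) says that a function $\Psi$ of the form in Lemma B.1, with $r=2j$, is $O(\zeta^{2j+1})$ on $[0,1]$. Its coefficients of $\theta^{2j}$ are

$$c_i=\zeta^{2j}\,\mathbb E[(\varphi_n-\alpha)R_j1\{I=i\}].$$

The constant in that lemma is at most $\exp\{(4k+o(1))d\log d\}\le n^{1/8+o(1)}$. Summing over $i$ gives

$$\big|\mathbb E[(\varphi_n-\alpha)R_j]\big|\le d\,n^{1/8+o(1)}\zeta\to0,\qquad1\le j\le k-1.\tag{B.2}$$

*Part (ii).* The set $S_n$ does not restrict $V$, so the power at $\mu_b$ is $\mathbb E[\varphi_ne^{bV-b^2/2}]$. Put $\varphi^*=1\{V>z_\alpha\}$. Then

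$$\bar\Phi(z_\alpha-b)-E_{\mu_b}(\varphi_n\mid S_n)=e^{-b^2/2}\,\mathbb E\big[|\varphi^*-\varphi_n|\,|e^{bV}-e^{bz_\alpha}|\big]+o(1).$$

If (ii) failed, the expectation on the right would tend to zero along a subsequence. The law of $V$ is fixed and continuous, so $\mathbb E|\varphi^*-\varphi_n|\to0$ along it.

Now $R_1=X^2/2-\gamma V$, where $X$ is bounded and independent of $V$. We would obtain

$$\mathbb E[(\varphi_n-\alpha)R_1]=-\gamma\phi(z_\alpha)+o(1).$$

This contradicts (B.2), because $\gamma$ stays away from zero.

*Part (iii).* Here $X\to0$ uniformly. Hence (B.2), together with $\mathbb E(\varphi_n-\alpha)\to0$, gives $\mathbb E[(\varphi_n-\alpha)V^j]\to0$ for $0\le j<k$. In the Hermite expansion

$$e^{bV-b^2/2}=\sum_{j\ge0}\frac{b^j}{j!}\mathrm{He}_j(V),$$

the terms with $j<k$ therefore contribute $o(1)$ to the power minus $\alpha$. The sum of the remaining terms has squared $L^2$ norm $\sum_{j\ge k}b^{2j}/j!$. Since $|\varphi_n-\alpha|\le1$, the Cauchy–Schwarz inequality completes the proof. ∎
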